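# Near-minimax tests of fit for log-linear and general discrete models, built from C-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of observations needed to test a fully specified distribution in a sparse table is known. We study what is lost when parameters must be estimated. The data are i.i.d. on a countable set, the error probabilities are fixed, and alternatives are separated in total variation. For every log-linear model of dimension $d$, with no condition on the design or the cell probabilities, the minimax separation radius equals that of the hardest single member, up to absolute constants and an additive term of order $\sqrt{d\log(en)/n}$. On $k\ge d$ cells, the worst-case sample size at a small distance $\rho$ is $(\sqrt k+d)/\rho^2$, up to logarithmic factors. For arbitrary models with at most $e^d$ members, a further term $\sqrt{kd}/\rho$ is sufficient, and in the worst case it is necessary up to logarithmic factors. This second result also covers contaminated data. The tests use a clipped statistic which behaves, cell by cell, like a C-divergence with exponent $0$, $1/3$, $1/2$ or $1$. We do not claim that they are computationally efficient.

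**Keywords** C-divergence · Composite hypothesis · Log-linear model · Minimax testing · Predictive likelihood · Sparse contingency table

## 1 Introduction

The oldest use of a statistical distance is to judge whether a model fits a table of counts. One estimates the parameters and measures the discrepancy between observed and fitted frequencies. When every cell is well filled, each parameter costs one degree of freedom. When most cells are empty, it is much less clear what estimation costs, or which distance should be used.

Maji et al. (2019) studied the C-divergence family, which combines a function of the Pearson residual with a power of the model density. They asked which of its members best balance efficiency and robustness. Their theory concerns a fixed model as the sample size grows. Here we take up the question for checking the model itself, when the numbers of cells and parameters are arbitrary. Both features of the family are used. The power weight provides efficiency. The residual function absorbs contamination and, for general models, the error of estimation.

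Limit laws for sparse log-linear tables were obtained by Haberman (1977), Koehler (1986) and Osius and Rojek (1992), under restrictions on the design, the expected counts or the number of parameters. See Portnoy (1988) for exponential families of growing dimension. Conditional tests (Diaconis and Sturmfels 1998) have exact level, but come with no general guarantee of power.

Minimax theory is well developed for a fully specified null (Paninski 2008; Valiant and Valiant 2017; Balakrishnan and Wasserman 2019; *Tilt and Hide* 2026) and for neighborhoods of one distribution (Canonne et al. 2022b; Kania et al. 2025). Composite nulls have mostly been treated one model at a time; see Balakrishnan and Wasserman (2018, Sect. 3.5). Acharya et al. (2015) reduced the problem to estimation in Pearson's distance on a set of large probability, and carried this out for independence and several shape constraints. Arora et al. (2023) did so for Bayesian networks. Canonne et al. (2022a) showed that histograms with $d$ pieces on $k$ cells require

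$$\frac{\sqrt k+d}{\rho^2}+\frac{\sqrt{kd}}{\rho}\tag{1}$$

observations, up to logarithmic factors. Thus estimation can multiply the known-null cost $\sqrt k$ by $\sqrt d$. For a general model with $e^d$ members, $d\le k$, a union bound over the tests of Diakonikolas et al. (2018) gives $\sqrt{kd}/\rho^2$.

We prove two results.

1. For log-linear models the last term of (1) never occurs. For every such model, ignorance of the parameter adds at most a multiple of $\sqrt{d\log(en)/n}$ to the order of the separation radius (Theorem 3). For some models this term is needed, up to logarithmic factors (Theorem 4).
2. No model of Hellinger entropy $d$ is harder than (1). The bound has a local form which allows contamination, and in which estimation acts like $d$ additional outliers (Theorems 5 and 6).

The main step is Theorem 2, on estimation in Pearson's distance in an arbitrary log-linear model. It uses the predictive likelihood of Lauritzen (1974) and Hinkley (1979) together with an entropy inequality, and needs no expansion of the likelihood. To our knowledge Theorems 2–5 are new.

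Section 2 recalls the divergences and the testing problem, and Sect. 3 constructs the statistic. Log-linear models are treated in Sect. 4 and general models in Sect. 5. Examples and closing comments occupy Sects. 6 and 7. All proofs are in the Appendix.

The observations are i.i.d. with probability mass function $g$ on a countable set $\mathcal X$. A model $\mathcal F$ is a nonempty set of such functions. We write $f(A)=\sum_{x\in A}f(x)$ and

$$\|g-f\|=\sum_x|g(x)-f(x)|,\qquad \|g-\mathcal F\|=\inf_{f\in\mathcal F}\|g-f\|,\qquad \mathrm{HD}(g,f)=\sum_x\big(\sqrt{g(x)}-\sqrt{f(x)}\big)^2 .$$

The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Background: divergences and separation radii

### 2.1 The C-divergence family

Let $\delta=g/f-1$ be the Pearson residual and $N$ a disparity generating function. The C-divergence with exponent $\alpha$ is

$$\sum_x N(\delta(x))\,f(x)^{1+\alpha}.\tag{2}$$

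The case $\alpha=0$ gives the disparities. With quadratic $N$, the values $\alpha=0$ and $\alpha=1$ give Pearson's distance and the squared $L_2$ distance. The value $\alpha=1/3$ gives the weighting that Valiant and Valiant (2017) found to be optimal for a fully specified null.

### 2.2 The separation radius

For $0\le\epsilon\le1$, consider testing

$$H_0:\ \|g-\mathcal F\|\le\epsilon\qquad\text{against}\qquad H_1:\ \|g-\mathcal F\|\ge\rho .\tag{3}$$

The null includes all gross-error contaminations of proportion $\epsilon/2$. Let $\rho_n(\mathcal F,\epsilon)$ be the infimum of the $\rho>0$ for which some test based on $n$ observations, possibly randomized, has both error probabilities at most $1/4$. Put $\rho_n(\mathcal F)=\rho_n(\mathcal F,0)$. Rejection probabilities are continuous in $g$, so for $\epsilon=0$ it suffices to control the level on $\mathcal F$.

For $\eta\ge0$, define

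$$r_n(f,\eta)=\inf_A\left\{f(A^c)+\Big[\frac1n\Big(\sum_{A}f^{2/3}\Big)^{3/2}+\eta\sum_{A}\Big(\sqrt{\frac fn}+\frac1n\Big)\Big]^{1/2}\right\},\tag{4}$$

where $A$ ranges over the finite subsets of the support of $f$. Put $r_n(f)=r_n(f,0)$, and note that $n^{-1/2}\le r_n(f)\le1$.

In this notation, the known result for a fully specified null is that $\rho_n(\{f\})+n^{-1/2}$ has the order of $r_n(f)$. The terms involving $\eta$ correspond to those found by Canonne et al. (2022b) for a neighborhood of one distribution. On $k$ cells, Hölder's inequality gives

$$r_n(f,\eta)^2\le\frac{\sqrt k}{n}+\eta\Big(\sqrt{\frac kn}+\frac kn\Big).\tag{5}$$

For the uniform distribution on $k\ge2$ cells, Paninski (2008) proved

$$\rho_n(\{\text{uniform}\})\ge c\min\{1,k^{1/4}/\sqrt n\}.\tag{6}$$

## 3 A clipped statistic of C-divergence type

### 3.1 Formulation

Fix a distribution $f$, a finite subset $A$ of its support, and numbers $B,D\ge1$. Here $B$ represents the number of outliers to be tolerated, and $D/n$ the tolerated Pearson distance. Put $\mu_x=nf(x)$, $M=\sum_A\mu_x^{2/3}$ and

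$$h_x=8(1+\sqrt{\mu_x})+\frac{\sqrt M\,\mu_x^{2/3}+D\mu_x}{B}.\tag{7}$$

With $u_x=n\{g(x)-f(x)\}$, our measure of discrepancy is

$$\Omega=\sum_{x\in A}\min\{|u_x|,\ u_x^2/h_x\}.\tag{8}$$

For small residuals the summand is $n^2\delta^2f^2/h_x$. It has the form (2) with $\alpha=1$, $1/2$, $1/3$ or $0$, according as the term in $1$, $\mu_x^{1/2}$, $\mu_x^{2/3}$ or $\mu_x$ dominates (7). Thus (8) joins four members of the family, and grows only linearly in large residuals.

Take two independent samples, each of Poisson($n$) size. Their cell counts $Y_x$ and $Y_x'$ are independent Poisson($ng(x)$) variables. Let $[t]_1=\max\{-1,\min(t,1)\}$ and $s_x(j)=[(j-\mu_x)/h_x]_1$. Let $\bar s_x(\lambda)$ be the mean of $s_x$ under Poisson($\lambda$). The statistic is

$$S=\sum_{x\in A}(Y_x-\mu_x)\{s_x(Y_x')-\bar s_x(\mu_x)\}.\tag{9}$$

Canonne et al. (2022b) damp large residuals in a related way, through random denominators.

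### 3.2 Level and power

**Proposition 1** *For each $K\ge1$ there are $K_1,K_2$, depending only on $K$, with the following properties. If $\Omega\le KB$, then $P(S>K_1B)\le0.01$. If*

$$\|g-f\|\ge2f(A^c)+K_2\left\{\frac Bn+\Big[\frac Dn+\frac1n\Big(\sum_Af^{2/3}\Big)^{3/2}+\frac Bn\sum_A\Big(\sqrt{\frac fn}+\frac1n\Big)\Big]^{1/2}\right\},\tag{10}$$

*then $P(S>K_1B)\ge0.99$.*

In a sparse table, $B$ is far more expensive than $D$, because it is multiplied by $|A|/n$. The question is therefore whether estimation error can be charged to $D$ alone.

## 4 Testing the fit of log-linear models

Let $\nu:\mathcal X\to[0,\infty)$, and let $V$ be a $d$-dimensional linear space of real functions on $\mathcal X$ that contains the constants. The corresponding log-linear model of dimension $d$ is

$$\Big\{\nu e^{v}:\ v\in V,\ \sum_x\nu(x)e^{v(x)}=1\Big\}.$$

We make one assumption in this section.

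**Assumption (L)** $\mathcal F$ is a nonempty subset of a log-linear model of dimension $d$.

Structural zeros, real covariates and restrictions on the parameter are all allowed. Write

$$\gamma_n=\frac{d\log(en)}{n}.$$

### 4.1 Estimation in Pearson's distance

An estimate $\hat f$ can be close to $g$ in Hellinger distance and still be much too small on a set of cells of probability about $d/n$. Repeated observations in those cells look like lack of fit. Under (L), the harmful cells can be removed at little cost.

**Theorem 2** *Assume* (L) *and $\gamma_n\le1$. From $3n$ observations one can construct $\hat f\in\mathcal F$ and a subset $E$ of $\mathcal X_0=\{x:\hat f(x)\ge n^{-2}\}$ such that, for every $g\in\mathcal F$, with probability at least $0.95$,*

$$\hat f(E)\le C\gamma_n\qquad\text{and}\qquad\sum_{x\in\mathcal X_0\setminus E}\frac{\{g(x)-\hat f(x)\}^2}{\hat f(x)}\le C\gamma_n .\tag{11}$$

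**Remark 1** For each cell $x$, we append a fictitious observation at $x$ to the sample. We then compute the conditional probability that the last observation equals $x$, given a rounded sufficient statistic. The cell is removed if this probability is much larger than $\hat f(x)$.

The analysis uses the residual function $N(\delta)=(1+\delta)\{\delta-\log(1+\delta)\}$, which is quadratic for outliers and vanishes at $\delta=-1$. It treats the two signs of the residual differently, as do the combined disparities of Maji et al. (2019, Sect. 7.5), although it is not convex.

### 4.2 The separation radius

The following is our main result.

**Theorem 3** *Assume* (L).

(a) *There is a test based on $n$ observations which has level at most $1/4$ on $\mathcal F$, and power at least $3/4$ at every $g$ satisfying*

$$\|g-f\|\ge C\{r_n(f)+\sqrt{\gamma_n}\}\qquad\text{for all }f\in\mathcal F .$$

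(b) *The minimax radius satisfies*

$$c\sup_{f\in\mathcal F}r_n(f)-C\sqrt{\frac dn}\ \le\ \rho_n(\mathcal F)\ \le\ C\sup_{f\in\mathcal F}r_n(f)+C\sqrt{\gamma_n}.$$

Part (b) concerns each model separately. It determines $\rho_n(\mathcal F)$ up to absolute constants whenever $\sup_f r_n(f)$ exceeds a large multiple of $\sqrt{\gamma_n}$. The next theorem shows that the additive term cannot be removed.

**Theorem 4** *Let $k\ge2$ and $1\le d\le k$. With the supremum taken over log-linear models of dimension at most $d$ on $k$ cells,*

$$c\min\left\{1,\ \frac{k^{1/4}}{\sqrt n}+\frac{\sqrt{d/n}}{\log^3(ed)}\right\}\le\sup_{\mathcal F}\rho_n(\mathcal F)\le C\left\{\frac{k^{1/4}}{\sqrt n}+\sqrt{\gamma_n}\right\}.$$

For $\rho$ below an absolute constant, the worst-case sample size is therefore $(\sqrt k+d)/\rho^2$, with logarithmic factors affecting only the term in $d$.

## 5 Testing the fit of general models under contamination

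We now replace (L) by a bound on the size of the model.

**Assumption (E)** For some $d\ge1$ there is a set $\mathcal F_0\subset\mathcal F$ with at most $e^d$ members such that every $f\in\mathcal F$ satisfies $\mathrm{HD}(f,f_0)\le d/n$ for some $f_0\in\mathcal F_0$.

This holds for every model with at most $e^d$ members. It also holds, with $d$ of order $p\log(en)$, when $\sqrt{f_\theta}$ is Lipschitz in $L_2$ over a Euclidean ball in $\mathbb R^p$, the radius and the Lipschitz constant being fixed.

**Theorem 5** *Assume* (E) *and let $0\le\epsilon\le1$. There is a test based on $n$ observations which has level at most $1/4$ on $\{g:\|g-\mathcal F\|\le\epsilon\}$, and power at least $3/4$ at every $g$ satisfying*

$$\|g-f\|\ge C\left\{\epsilon+\sqrt{\frac dn}+r_n\Big(f,\ \epsilon+\frac dn\Big)\right\}\qquad\text{for all }f\in\mathcal F .$$

Apart from the term $\sqrt{d/n}$, estimation enters by raising the contamination level from $\epsilon$ to $\epsilon+d/n$. In the worst case this effect cannot be avoided.

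**Theorem 6** *Let $k\ge2$, $1\le d\le k$ and $0\le\epsilon\le1$. Put*

$$R_1=\epsilon+\frac{k^{1/4}}{\sqrt n},\qquad R_2=\left\{\frac dn+\frac{kd}{n^2}+\epsilon\Big(\sqrt{\frac kn}+\frac kn\Big)\right\}^{1/2}.$$

*With the supremum taken over models with at most $e^d$ members on $k$ cells,*

$$c\min\left\{1,\ R_1+\frac{R_2}{\log^3(ek)}\right\}\le\sup_{\mathcal F}\rho_n(\mathcal F,\epsilon)\le C(R_1+R_2).$$

**Remark 2** For $\epsilon=0$ this gives (1). The new part is the upper bound for all models. Up to logarithms, the lower bound agrees with those of Canonne et al. (2022a, 2022b). We include a proof, since Theorem 4 needs the same construction.

**Remark 3** Take $\epsilon=0$, $d$ of order $\sqrt k$ and a small fixed $\rho$. Up to logarithms, every log-linear model of dimension $d$ can be tested with $k^{1/2}$ observations, whereas some model with at most $e^d$ members needs $k^{3/4}$. In particular, Theorem 2 is false under (E) alone.

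## 6 Examples

### 6.1 Binary tables with high-order interactions

Let $\mathcal X=\{0,1\}^p$, and include all interactions of order at most $p/10$. Then $k=2^p$, and the entropy bound for binomial sums gives $d\le2^{0.47p}$. The model contains the uniform distribution. For large $p$ and $2^{p/2}\le n\le2^p$, Theorem 3 therefore gives

$$c\,\frac{2^{p/4}}{\sqrt n}\le\rho_n(\mathcal F)\le C\,\frac{2^{p/4}}{\sqrt n}.$$

Estimating exponentially many parameters costs only a constant factor. At a small fixed distance, order $2^{p/2}$ observations suffice, whereas (1) is about $2^{0.73p}$.

### 6.2 All two-factor interactions

Consider $p$ factors with $I$ levels each and all two-factor interactions, so that $d\le p^2I^2$. Fix a small $\rho$ and let $I$ grow. For $p=3$ this is the model of no three-factor interaction, and order $I^2\log I$ observations suffice for its $I^3$ cells. For each fixed $p\ge5$, order $I^{p/2}/\rho^2$ observations are necessary and sufficient.

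## 7 Conclusion

In a sparse table, the cost of estimation depends on the structure of the model as well as its size. For a general model, the estimation error can imitate outliers, and the clipped statistic absorbs it at a near-optimal price. For a log-linear model, sufficiency identifies the cells where this could happen, and only the usual estimation error remains.

Three matters are left open. The logarithmic factors in Theorems 4 and 6 do not match. The sharper log-linear bound is proved only for uncontaminated data. Finally, the procedures involve searches over the model and sums over tables with a given sufficient statistic, and we have no efficient algorithm for them in general.

## Appendix: Proofs

We construct tests that use at most $203n$ observations: up to $3n$ for estimation and $200n$ for the two Poisson samples. By Markov's inequality, the latter supply is insufficient with probability at most $0.01$. Replacing $n$ by $\lfloor n/203\rfloor$ preserves (E) and changes the stated radii only by constant factors. For $n<203$ the power statements are vacuous when $C$ is large.

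### A.1 Proof of Proposition 1

Fix a cell and drop its index. Put $\lambda=\mu+u$, $\omega=\min(|u|,u^2/h)$, $W=s(Y')-\bar s(\mu)$ and $Z=(Y-\mu)W$.

*Mean.* We have $EZ=u\{\bar s(\lambda)-\bar s(\mu)\}$. For a Poisson($t$) variable $P_t$,

$$\bar s'(t)=E\{s(P_t+1)-s(P_t)\}\in[0,1/h].$$

Suppose $|t-\mu|\le h/2$. Since $h\ge8(1+\sqrt\mu)$, we have $t\le5h^2/64$. Chebyshev's inequality gives $|P_t-t|\le3h/8$ with probability at least $4/9$, and on that event the increment of $s$ equals $1/h$. Thus $\bar s'(t)\ge4/(9h)$ for these $t$. As $|\bar s|\le1$, it follows that

$$\tfrac29\,\omega\le EZ\le2\omega .$$

*Variance.* By independence,

$$\operatorname{Var}Z=\lambda\operatorname{Var}W+\lambda(EW)^2+u^2\operatorname{Var}W .$$

We have $\operatorname{Var}W\le\min(1,\lambda/h^2)$ and $|EW|\le2\min(1,|u|/h)$. If $|u|\ge2h$, then $s(Y')=\operatorname{sign}u$ unless $|Y'-\lambda|>|u|/2$, so $\operatorname{Var}W\le16\lambda/u^2$. The last two terms therefore total at most

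$$20\lambda\min(1,u^2/h^2)\le20(1+\mu/h)\,\omega .$$

The first term is at most $4\mu^2/h^2$ if $\lambda\le2\mu$. Otherwise $\lambda<2u$, and it is at most $4\omega$.

*Summation.* By (7), $\sum_A\mu_x^2/h_x^2\le B^2$. In particular $\mu_x/h_x\le B$. Hence

$$\tfrac29\,\Omega\le ES\le2\Omega,\qquad\operatorname{Var}S\le4B^2+48B\Omega .$$

Chebyshev's inequality now gives $K_1$. It also gives $K'$ such that $P(S>K_1B)\ge0.99$ whenever $\Omega\ge K'B$. Finally, by the Cauchy–Schwarz inequality,

$$\|g-f\|=2\sum_x(f-g)_+\le2f(A^c)+\frac2n\Big\{\Omega+\Big(\Omega\sum_Ah_x\Big)^{1/2}\Big\}.$$

Substituting (7) shows that (10) forces $\Omega\ge K'B$ when $K_2$ is large enough. □

### A.2 Proof of Theorem 2

*Step 1: a pilot estimate.* We use the following result of Baraud et al. (2017). If a class of densities is VC-subgraph with index at most $\bar V$, there is an estimator with values in the class such that $E\,\mathrm{HD}(g,\hat f)\le C\bar V\log(en)/n$ for every $g$ in the class.

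The densities $e^v$ with respect to $\nu$ form such a class with index at most $d+2$ (van der Vaart and Wellner 1996, Lemmas 2.6.15 and 2.6.18). The first $n$ observations thus give $\hat f\in\mathcal F$ such that, with probability at least $0.99$,

$$\mathrm{HD}(g,\hat f)\le C\gamma_n .\tag{12}$$

Condition on these observations and write $f=\hat f$. On the finite set $\mathcal X_0$ we have $g=fe^v$ for some $v\in V$.

*Step 2: bounding $v$.* Let $Z_1,\dots,Z_n$ be the next observations. Redefine the members of $V$ to be zero outside $\mathcal X_0$, and put

$$\mathcal X_1=\Big\{x\in\mathcal X_0:\ w(x)^2\le\sum_{i=1}^nw(Z_i)^2\ \text{ for all }w\in V\Big\}.$$

Imagine one more observation $Z_{n+1}$, and consider the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(w(Z_i))_{i\le n+1}:w\in V\}$. If $Z_{n+1}\in\mathcal X_0\setminus\mathcal X_1$, its last diagonal entry exceeds $1/2$. Its trace is at most $d$, so exchangeability gives

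$$E\,g(\mathcal X_0\setminus\mathcal X_1)\le\frac{2d}{n+1}.$$

Hence, with probability at least $0.99$,

$$g(\mathcal X_0\setminus\mathcal X_1)\le200d/n .\tag{13}$$

On $\mathcal X_0$ we have $v\le2\log n$. The cells where $v<-\log(100n)$ have $g$-probability at most $1/(100n)$. So, with probability at least $0.99$, every $|v(Z_i)|$ is at most $\log(100n^2)$, and then

$$\max_{\mathcal X_1}|v|\le\sqrt n\log(100n^2)\le7n .\tag{14}$$

Condition on $Z_1,\dots,Z_n$ and assume (12)–(14). If $\mathcal X_1$ is empty, skip to Step 5.

*Step 3: rounding the design.* The restriction of $V$ to $\mathcal X_1$ has some dimension $d'\le d$. Choose points $x_1,\dots,x_{d'}\in\mathcal X_1$ that maximize the absolute determinant of a basis evaluated at $d'$ points. Let $\phi_j$ be the basis with $\phi_j(x_i)=1\{i=j\}$. Cramer's rule gives $|\phi_j|\le1$ on $\mathcal X_1$, and there $v=\sum_j\theta_j\phi_j$ with $\theta_j=v(x_j)$.

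Put $Q=1400dn^2$ and $a(x)=(\lfloor Q\phi_j(x)\rfloor)_{j\le d'}$. By (14),

$$|v(x)-\theta^{\mathrm T}a(x)/Q|\le\frac1{200n},\qquad x\in\mathcal X_1 .$$

Merge all cells outside $\mathcal X_1$ into one cell $*$. Define a distribution $\tilde g$ by setting $\tilde g(*)=g(*)$ and taking $\tilde g$ proportional to $f\exp(\theta^{\mathrm T}a/Q)$ on $\mathcal X_1$. Then

$$|\log(\tilde g/g)|\le\frac1{100n}\quad\text{on }\mathcal X_1 .\tag{15}$$

The laws of $n$ merged observations from $g$ and from $\tilde g$ therefore differ by at most $0.01$ on any event. At this cost, we treat the last $n$ observations $X_1,\dots,X_n$ as a sample from $\tilde g$.

*Step 4: predictive likelihood.* Put $\tau(x)=(a(x),0)$ on $\mathcal X_1$ and $\tau(*)=(0,1)$. Let $X_{n+1}$ be a further, fictitious, draw from $\tilde g$. Let $T_j=\sum_{i\le j}\tau(X_i)$, with mass function $p_j$.

The probability of a sequence $(y_1,\dots,y_{n+1})$ is $\prod_{i:y_i\ne*}f(y_i)$ multiplied by a function of $\sum_i\tau(y_i)$. Consequently

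$$\pi(x\mid t)=P(X_{n+1}=x\mid T_{n+1}=t)$$

is a ratio of sums of these products, and can be computed without knowing $g$. Define the statistic

$$\hat p(x)=\pi(x\mid T_n+\tau(x)).$$

For $\tilde g(x)>0$, Bayes' formula gives

$$R_x:=\frac{\tilde g(x)}{\hat p(x)}=\frac{p_{n+1}(T_n+\tau(x))}{p_n(T_n)} .$$

Translation by $\tau(x)$ is injective, so

$$ER_x=\sum_{t:\,p_n(t)>0}p_{n+1}(t+\tau(x))\le1 .\tag{16}$$

Next, with $I$ denoting mutual information,

$$\sum_x\tilde g(x)E(-\log R_x)=E\log\frac{\pi(X_{n+1}\mid T_{n+1})}{\tilde g(X_{n+1})}=I(X_{n+1};T_{n+1}).$$

Since the $X_i$ are independent, $\sum_{i\le n+1}I(X_i;T_{n+1})$ is at most the entropy of $T_{n+1}$. The summands are equal by symmetry. Also $T_{n+1}$ takes at most $(n+2)\{2(n+1)Q+1\}^d$ values, and $d\le n$. Therefore

$$\sum_x\tilde g(x)E(-\log R_x)\le C\gamma_n .\tag{17}$$

Let $\varphi(r)=r-1-\log r$, which is nonnegative. By (16) and (17), $E\sum_x\tilde g(x)\varphi(R_x)\le C\gamma_n$. Markov's inequality gives, with probability at least $0.99$,

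$$\sum_{x\in\mathcal X_1}\tilde g(x)\varphi(R_x)\le C\gamma_n .\tag{18}$$

*Step 5: removing cells.* Let

$$E=(\mathcal X_0\setminus\mathcal X_1)\cup\{x\in\mathcal X_1:\hat p(x)>4f(x)\}.$$

Since $f\le2g+2(\sqrt g-\sqrt f)^2$, the first part has $f$-probability at most $C\gamma_n$, by (12) and (13). For a cell in the second part there are two cases.

- If $g/f\notin[1/2,2]$, then $f\le C(\sqrt g-\sqrt f)^2$.
- Otherwise $R_x\le0.6$ by (15), and so $f\le C\tilde g\,\varphi(R_x)$.

Summing and using (12) and (18) proves the first bound in (11). For $x\in\mathcal X_0\setminus E$ there are again two cases.

- If $g\le10f$, then $(g-f)^2/f\le C(\sqrt g-\sqrt f)^2$.
- If $g>10f$, then $R_x\ge\tilde g/(4f)\ge2$. Since $\varphi(r)\ge r/7$ for $r\ge2$, we obtain $(g-f)^2/f\le g^2/f\le5\tilde gR_x\le35\,\tilde g\,\varphi(R_x)$.

This proves the second bound. The five exceptional probabilities total at most $0.05$. □

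### A.3 Proof of the upper bounds in Theorems 3 and 4

We may assume $\gamma_n\le1$, since the power statement is otherwise vacuous. Apply Theorem 2, and put $f=\hat f$ and $r=r_n(f)$. By (4), there is a finite set $A_0$ with

$$f(A_0^c)\le2r,\qquad M_0:=\sum_{A_0}f^{2/3}\le(2r)^{4/3}n^{2/3}.$$

Let $p_0=1/(n^2r)$ and $A_1=\{x\in A_0:f(x)\ge p_0\}$. Then $A_1\subset\mathcal X_0$, and

$$f(A_0\setminus A_1)\le p_0^{1/3}M_0\le3r,\qquad|A_1|\le p_0^{-2/3}M_0\le3n^2r^2 .$$

Let $K\ge1$ be the constant in (11). Reject if $f(E)>K\gamma_n$. Otherwise apply Proposition 1 to fresh observations, with $A=A_1\setminus E$, $B=1$ and $D=n\gamma_n$.

If $g\in\mathcal F$ and (11) holds, then

$$\Omega\le\sum_A\frac{u_x^2}{D\mu_x}=\frac1{\gamma_n}\sum_A\frac{(g-f)^2}{f}\le K .$$

The level is therefore at most $0.07$.

Now let $g$ be arbitrary, and suppose that the first check has not rejected. Then $f(A^c)\le5r+K\gamma_n$. Also

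$$\frac1n\sum_A\Big(\sqrt{\frac fn}+\frac1n\Big)\le\frac{2|A|+n}{n^2}\le6r^2+\gamma_n .$$

The right side of (10) is thus at most $C(r+\sqrt{\gamma_n})$. Since $f\in\mathcal F$, Theorem 3(a) follows. It implies the upper bound in Theorem 3(b) and, with (5), that in Theorem 4. □

### A.4 Proof of Theorem 5 and the upper bound in Theorem 6

We may assume $d\le n$. Put $\eta=\epsilon+d/n$ and $T=n\eta/d\ge1$. With the convention $0/0=0$, define

$$\Delta(g,f)=\sum_x\min\Big\{|g-f|,\ T\frac{(g-f)^2}{g+f}\Big\}.$$

Where $g>2f$, the summand is at least $(g-f)/3$, and hence at least $g/6$. We also have

$$\Delta(g,f)\le16\{\Delta(g,q)+\Delta(q,f)\}.\tag{19}$$

To check (19) in one cell, assume by symmetry that $|g-q|\ge|g-f|/2$, and use $g+q\le\max(4g,2|g-q|)$.

Suppose that $H_0$ holds. Some $f\in\mathcal F$ has $\|g-f\|\le\eta$. Since $\Delta$ is bounded both by $\|\cdot\|$ and by $2T\,\mathrm{HD}$, Assumption (E) and (19) give $f_0\in\mathcal F_0$ with $\Delta_0:=\Delta(g,f_0)\le48\eta$.

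We select an estimate by pairwise tests, as in Birgé (2006), with clipping in the spirit of Huber (1965). For $f,f'\in\mathcal F_0$, put $\psi=[T(f'-f)/(f'+f)]_1$. Say that $f'$ *beats* $f$ if

$$\frac1n\sum_{i=1}^n\psi(X_i)\ge\frac12\sum_x\psi\,(f+f').$$

In every pair, at least one member beats the other. Let $\hat f$ minimize $\max\{\Delta(f,f'):f'\text{ beats }f\}$ over $f\in\mathcal F_0$.

Take $f=f_0$, and suppose $\Delta_1:=\Delta(f_0,f')\ge4800\eta$, so that $\Delta_0\le\Delta_1/100$. From the definition of $\psi$,

$$\sum\psi\,(f'-f_0)=\Delta_1,\qquad\sum\psi^2(f_0+f')\le T\Delta_1 .$$

Separating the cells with $g>2f_0$ gives $\sum\psi^2g\le2T\Delta_1+6\Delta_0\le3T\Delta_1$. Now split the cells according to which term attains the minimum in $\Delta_0$. The Cauchy–Schwarz inequality gives

$$\Big|\sum\psi\,(g-f_0)\Big|\le\Delta_0+(\Delta_0/T)^{1/2}(4T\Delta_1)^{1/2}\le\Delta_1/4 .$$

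Thus $f'$ beats $f_0$ only if the sample mean of $\psi$ exceeds its expectation by at least $\Delta_1/4$. By Bernstein's inequality, this has probability at most

$$\exp\{-n\Delta_1/(102T)\}\le e^{-47d}.$$

A union bound shows that, with probability at least $0.99$, no such $f'$ beats $f_0$. The criterion is then at most $4800\eta$ at $f_0$, and hence also at $\hat f$. One of these two beats the other, so $\Delta(\hat f,f_0)\le4800\eta$. By (19), $\Delta(g,\hat f)\le C\eta$.

Apply Proposition 1 to fresh observations, with $f=\hat f$, $B=n\eta$, $D=d$ and a set $A$ that attains (4) within a factor of two. Since $h_x\ge\mu_x/T$, considering $g\le2\hat f$ and $g>2\hat f$ separately gives

$$\Omega\le3n\Delta(g,\hat f)\le CB .$$

This controls the level. The right side of (10) is always at most $C\{\epsilon+\sqrt{d/n}+r_n(\hat f,\eta)\}$, which gives the power.

The upper bound in Theorem 6 follows from (5) and $\sqrt{k/n}\le1+k/n$. □

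### A.5 Two lemmas for the lower bounds

Put $m=20n$, and write $|q|=\sum_xq(x)$. The first lemma is the standard comparison of two mixtures under Poisson sampling.

**Lemma 7** *Let $q^0,q^1$ be random nonnegative summable functions. Suppose that, for $i=0,1$, with probability at least $0.9$ we have $|q^i|\ge1/2$ and $q^i/|q^i|$ satisfies $H_i$ in* (3). *Given $q^i$, generate independent Poisson($mq^i(x)$) counts. If the two marginal laws of the counts differ by at most $0.1$ on every event, then $\rho_n(\mathcal F,\epsilon)\ge\rho$.*

*Proof* Given $q$ and the total count, the observations in random order are i.i.d. from $q/|q|$. When $|q|\ge1/2$, the total is below $n$ with probability at most $e^{-4}<0.02$. A test for (3) would therefore distinguish the two laws with total error at most $2(0.25+0.1+0.02)<0.9$. This is impossible. □

The second lemma uses moment matching, as in Wu and Yang (2016) and Canonne et al. (2022a, 2022b).

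**Lemma 8** *There are absolute constants $s_0,c_0,C_0$, with $c_0C_0\le1$, for which the following holds. Let $s\ge s_0$, $\mu>0$, $L=\lceil\log s\rceil$, $\ell=\sqrt{1+\mu}/L^3$ and $0<b\le\min(\mu/2,c_0\ell)$. There are a set $G$ of $L$ positive numbers and random vectors*

$$U^0\in(\{0\}\cup G)^s,\qquad U^1\in(\{0,-b,b\}\cup G)^s$$

*with these properties.*

(i) *The two marginal laws of conditionally independent Poisson($\mu+U^i_j$) counts differ by at most $0.05$ on every event.*

(ii) *For each $i$, with probability at least $0.95$, at most $C_0sb^2/(L\ell)^2$ coordinates lie in $G$, and their sum is at most $C_0sb^2/\ell\le sb$. On the same event, for $i=1$, each of $b$ and $-b$ occurs at least $s/5$ times.*

*Proof* Put $h=L\ell$ and $G=\{hj^2:1\le j\le L\}$. For $j\ge1$, the Lagrange polynomial of the node $hj^2$ in $\{0\}\cup G$ is

$$P_j(u)=\frac{u}{hj^2}\prod_{1\le i\le L,\ i\ne j}\frac{1-u/(hi^2)}{1-j^2/i^2}.$$

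The denominators in the product multiply, in absolute value, to $(L-j)!(L+j)!/(2L!^2)\ge1/2$. At $u=\pm b$ the numerators multiply to $1+O(b/h)$. Hence the numbers $w_j=\{P_j(b)+P_j(-b)\}/2$ satisfy $|w_j|\le Cb^2/(h^2j^2)$, and

$$\sum_j|w_j|\le Cb^2/h^2,\qquad\sum_j|w_j|\,hj^2\le Cb^2/\ell .\tag{20}$$

Take i.i.d. coordinates. A coordinate of $U^0$ equals $hj^2$ with probability $(w_j)_+/2$. A coordinate of $U^1$ equals $hj^2$ with probability $(w_j)_-/2$, and equals each of $\pm b$ with probability $1/4$. The remaining probability is placed at zero; it is nonnegative when $c_0$ is small. Property (ii) follows from (20) and the inequalities of Markov and Chebyshev.

By the interpolation formula, the two coordinate laws have the same first $L$ moments. Write $\mathrm{Po}_t$ for the Poisson mass function, and recall that

$$\sum_y\frac{\mathrm{Po}_t(y)\,\mathrm{Po}_{t'}(y)}{\mathrm{Po}_z(y)}=\exp\{(t-z)(t'-z)/z\}.\tag{21}$$

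Take $z=\mu+1$. All the Poisson means involved lie within $2\sqrt z$ of $z$. Let $Q_0,Q_1$ be the two laws of a single count. The Cauchy–Schwarz inequality and the expansion of (21) give

$$\|Q_0-Q_1\|^2\le\sum_y\frac{\{Q_0(y)-Q_1(y)\}^2}{\mathrm{Po}_z(y)}\le4\sum_{j>L}\frac{4^j}{j!}=o(s^{-2}).$$

Adding the distances over the $s$ coordinates proves (i). □

### A.6 Proof of the lower bound in Theorem 3

Fix $f\in\mathcal F$. We use the perturbation of Valiant and Valiant (2017), and show that it is far from the whole model.

For $t>0$, put $b_x=\min\{f(x),tf(x)^{2/3}\}$ and $\beta=\sum_xb_x$. By continuity, we can choose $t$ so that $n^2t^3\beta=1$. For $A=\{f>t^3\}$ we have $f(A^c)\le\beta$ and $\sum_Af^{2/3}\le\beta/t=\beta^{4/3}n^{2/3}$. Hence $r_n(f)\le2\beta$. Moreover, with sums over the support of $f$,

$$\sum\frac{b_x^4}{f(x)^2}\le t^3\beta=\frac1{n^2},\qquad\sum b_x^2\le\frac1n .\tag{22}$$

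The second bound follows from the first by the Cauchy–Schwarz inequality. Now set $b_x=0$ outside a large finite set. Then (22) still holds, and the new sum $\beta$ is at least $r_n(f)/4$.

Let $q^0=f$ and $q^1(x)=f(x)+c_1\sigma_xb_x$, where the $\sigma_x$ are independent uniform signs and $c_1\le1/2$. By (21) and (22), the chi-square divergence between the laws of the counts is

$$\prod_x\cosh\{mc_1^2b_x^2/f(x)\}-1\le e^{200c_1^4}-1 .$$

Choose $c_1$ so that this is at most $0.01$.

For $f'\in\mathcal F$, let $\Gamma=\{f'>f\}$. We have $|q^1(x)-f'(x)|\ge c_1b_x$ if $x\in\Gamma$ and $\sigma_x=-1$, and also if $x\notin\Gamma$ and $\sigma_x=1$. Therefore

$$\|q^1-f'\|\ge c_1\Big\{\frac\beta2+\frac12\sum_x\sigma_xb_x-\sum_{x\in\Gamma}\sigma_xb_x\Big\}.$$

On the support of $\nu$, each $\Gamma$ has the form $\{v>0\}$ with $v\in V$. These sets have VC dimension at most $d$. The covering bound for VC classes and Dudley's inequality (van der Vaart and Wellner 1996, Theorem 2.6.4 and Corollary 2.2.8) give

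$$E\sup_\Gamma\Big|\sum_\Gamma\sigma_xb_x\Big|\le C\Big(d\sum b_x^2\Big)^{1/2}\le C\sqrt{d/n}.$$

Also $E|\sum\sigma_xb_x|\le n^{-1/2}$, which bounds the effect of normalizing $q^1$ as well. With probability at least $0.9$, the distance from $q^1/|q^1|$ to $\mathcal F$ is thus at least $c\,r_n(f)-C\sqrt{d/n}$. Apply Lemma 7 and take the supremum over $f$. □

### A.7 Proof of the lower bound in Theorem 4

The uniform distribution is a log-linear model of dimension one. So (6) gives the first term, and it gives the whole bound when $d$ is bounded.

Suppose that $s=\lfloor(d-1)/2\rfloor\ge s_0$. On the cells $0,1,\dots,s,1',\dots,s'$, consider the log-linear model

$$f(0)=se^{\theta_0},\qquad f(j)=e^{\theta_0+\theta_j},\qquad f(j')=e^{\theta_0-J\theta_j},$$

where $J$ will be large. Any other cells are structural zeros. Put $a=e^{\theta_0}$. Since $f(j')\le1$, every member satisfies

$$f(j)\ge a^{1+1/J}.\tag{23}$$

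The model thus encodes lower bounds on cell probabilities, a property whose testing was studied by Aliakbarpour et al. (2019).

Apply Lemma 8 with $\mu=m/(2s)$ and $b=\min(\mu/2,c_0\ell)$. Put

$$q^i(0)=\tfrac12,\qquad q^i(j)=(\mu+U_j^i)/m,\qquad q^i(j')=0 .$$

Taking $\theta_j=\log(1+U_j^0/\mu)+J^{-1/2}$ gives a multiple of a model member which converges to $q^0$ as $J\to\infty$. The convergence is uniform over the finitely many values of $U^0$. For large $J$, replacing $q^0$ by this multiple changes the law of the counts by at most $0.05$ on any event.

On the event in Lemma 8(ii), $1/2\le|q^1|\le2$. Put $g=q^1/|q^1|$, $\beta=b/\mu$ and $a_0=g(0)/s\ge1/(4s)$. At least $s/5$ cells have $g(j)=a_0(1-\beta)$. For a member $f$ of the model there are two cases.

- If $a\le a_0(1-\beta/4)$, cell $0$ contributes at least $\beta/16$ to $\|g-f\|$.
- Otherwise (23) gives $f(j)\ge a_0(1-\beta/2)$ for all $j$, provided $J$ is large in terms of $s$ and $\beta$. Those $s/5$ cells then contribute at least $\beta/40$.

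By Lemma 7, $\rho_n(\mathcal F)\ge\beta/40\ge c\min\{1,L^{-3}\sqrt{d/n}\}$. □

### A.8 Proof of the lower bound in Theorem 6

For the model consisting of the uniform distribution, the radius is at least $\epsilon$, because some distribution lies at distance exactly $\epsilon$. With (6), this accounts for $R_1$. If $k<s_0$, then $R_2\le CR_1$ and the proof is complete.

Otherwise apply Lemma 8 with $s=k$ and $\mu=m/k$, and put $q^i=(\mu+U^i)/m$. On the event in (ii), $1/2\le|q^i|\le2$. Consider any distribution that is constant on all but at most $k/10$ cells. Among the cells where it is constant, there are at least $k/10$ disjoint pairs on which $U^1$ takes the values $b$ and $-b$. Each pair contributes at least $b/m$ to its distance from $q^1/|q^1|$. That distance is therefore at least

$$b/(10\mu).\tag{24}$$

*The terms in $d$.* Take $b=\min\{\mu/2,c_1\ell\sqrt{d/k}\}$ with $c_1$ small. Let $\mathcal F$ consist of the normalized vectors $\mu+u$, where $u\in(\{0\}\cup G)^k$ has at most $j_0=\lfloor C_0c_1^2d/L^2\rfloor$ nonzero coordinates. Then $j_0\le k/10$ and $|\mathcal F|\le(1+kL)^{j_0}\le e^d$. By (ii), $q^0/|q^0|\in\mathcal F$ with probability at least $0.95$. Lemma 7 and (24) give

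$$\rho_n(\mathcal F,\epsilon)\ge c\min\Big\{1,\ L^{-3}\Big(\frac dn+\frac{kd}{n^2}\Big)^{1/2}\Big\}.$$

*The term in $\epsilon$.* Let $\epsilon>0$, let $\mathcal F$ consist of the uniform distribution, and take $b=\min\{\mu/2,\ c_0\ell,\ c_1\sqrt{\ell\mu\epsilon}\}$. On the event in (ii), the distance from $q^0/|q^0|$ to $\mathcal F$ is at most

$$\frac2m\sum_jU_j^0\le\frac{2C_0b^2}{\ell\mu}\le\epsilon .$$

With $\kappa=\ell/\mu$, Lemma 7 and (24) give a radius of at least $c\min\{1,\kappa,\sqrt{\kappa\epsilon}\}$. The radius is also at least $\epsilon$, so it is at least $c\min\{1,\sqrt{\kappa\epsilon}\}$. Finally, $\kappa\ge cL^{-3}(\sqrt{k/n}+k/n)$.

Taking the largest of these bounds proves the theorem. □
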